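\documentclass[11pt]{article}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\vn}[1]{\|#1\|_v^*}

\title{A Short Proof of Bootstrap Consistency for Targeted Learning with the Highly Adaptive Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The HAL-TMLE is a targeted minimum loss-based estimator whose nuisance functions are fitted by the highly adaptive lasso, that is, by empirical risk minimization under a bound on the sectional variation norm. The main theorem of van der Laan (2017) states that the nonparametric bootstrap is consistent for this estimator, and gives a rate for the remainder. Its proofs rest on entropy bounds for the variation ball and on local maximal inequalities.

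We give a short proof that uses neither. The theorem follows from one inequality comparing the true, empirical and bootstrap means of a function of bounded variation. We prove that inequality from first principles, by conditioning random signs on their rounded sums over dyadic blocks. The argument dispenses with three of the original assumptions and replaces the rate $n^{-1/2-1/(2d+4)}$ by $n^{-2/3}(\log n)^{d-1}$, for any data distribution in dimension $d$. We also identify the points at which the printed statement needs correction.
\end{abstract}

\section{Introduction}

Suppose that $n$ independent observations are drawn from a distribution $P_0$ on a $d$-dimensional cube, and that the quantity of interest is a pathwise differentiable parameter $\psi_0=\Psi(Q_0)$. Its canonical gradient $D^*(Q_0,G_0)$ involves two nuisance functions. The highly adaptive lasso minimum loss estimator (HAL-MLE) fits each of them by minimizing an empirical risk over functions of bounded sectional variation \citep{BvdL16}. A targeting step \citep{vdLR06} then updates the fit of $Q_0$ so that the estimated gradient has empirical mean close to zero. The resulting plug-in estimator is the HAL-TMLE.

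Theorem 4 of \citet{vdL17} says that this whole procedure can be bootstrapped, with the variation bound held fixed. It has three conclusions. The bootstrapped nuisance fits converge at rate $n^{-1/2-\alpha(d)}$ in empirical excess risk, where $\alpha(d)=1/(2d+4)$. The bootstrapped HAL-TMLE has a linear expansion with a remainder of that order. Its conditional distribution converges to the efficient normal limit. We prove all three with the rate
\[
\rho_n=n^{-2/3}(\log n)^{d-1},
\]
which equals $n^{-1/2-\alpha(d)}$ for $d=1$ and is of smaller order for $d\geq2$.

\subsection{Organization}

Section \ref{sec:form} sets up the problem and states the basic inequality. Section \ref{sec:boot} applies it in turn to the HAL-MLE, the targeting step and the HAL-TMLE, and compares the result with the original statement. Section \ref{sec:ex} contains examples and Section \ref{sec:disc} a brief discussion. The basic inequality is proved in the Appendix. Apart from the representation of a function of bounded variation by a signed measure, the only tools are Jensen's and Hoeffding's inequalities, subadditivity of Shannon entropy, and the central limit theorem.

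\subsection{Why the proof works}

A function of bounded variation is a signed mixture of indicators of orthants. A vector whose sums over all orthants are small is therefore nearly orthogonal to every such function. We split a vector of random signs into a vector of this kind and a vector of small Euclidean norm. To do so, we round the sums of the signs over dyadic blocks and take the conditional mean of the signs given the rounded sums. The residual has small block sums because these sums are almost known. The conditional mean is short because the rounded sums carry little information.

The construction works for any $n$ points, including repeated ones, so it applies equally to the sample and to the bootstrap sample. The inequality it yields lets us compare every estimator directly with the truth.

\subsection{Relation to literature on the bootstrap and on variation balls}

The closest works are \citet{vdL17} and its successor \citet{CvdL20}. They derive rates from a uniform entropy bound for the variation ball and a local maximal inequality of the type in \citet{vdVW11}; both inputs are chaining results. The first paper also constructs multiplicative paths through the HAL-MLE and analyzes three minimizers along the targeting submodel. None of this is needed here. \citet{TW24} prove bootstrap consistency for a broad class of estimators under high-level Donsker and remainder conditions, without a rate, and \citet{LH26} treat cross-fitted estimators.

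For the HAL-MLE itself, \citet{BvdL19} obtain the rate $n^{-2/3}(\log n)^{4(d-1)/3}$ from bracketing entropy, for distributions dominated by Lebesgue measure. For regression on a lattice, \citet{FGS21} obtain the logarithmic exponent $(2d-1)/3$.

The ingredients of our argument are borrowed. Rounding signed sums and bounding their entropy is the method of \citet{Beck81} and \citet{Spencer85} in discrepancy theory. Letting the rounding width depend on the block size, in order to avoid a logarithm, follows \citet{MS96}. The blocks are those of a range tree \citep{Bentley79}. The bound on the conditional mean is the level-one inequality \citep{Tal96,Chang02}, whose connection with entropy is explained by \citet{IMR14}. Symmetrization with a quadratic offset is from \citet{LRS15}, and the passage from such a bound to an excess risk rate is standard \citep{Kol06}. \citet{BKP02} split a Gaussian process over a convex hull in a similar spirit, using an orthogonal projection, and \citet{BJ24} use discrepancy to combine $L^2$ and variation bounds in numerical integration. We have not seen the conditioning argument used to bound a localized empirical process.

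\section{General formulation and a basic inequality}\label{sec:form}

\subsection{Statistical model and target parameter}

Let $O_1,\ldots,O_n$ be i.i.d.\ from $P_0\in\cM$, with values in $[0,\tau]\subset\mathbb{R}^d$ and empirical measure $P_n$. Let $P_n^\#$ be the empirical measure of $n$ independent draws from $P_n$, and write $Pf=\int f\,dP$. The symbols $O_P$ and $o_P$ refer to the joint law of the two samples. The symbol $\lesssim$ hides a nonrandom constant that does not depend on $n$. Relations between random quantities are only required to hold with probability tending to one.

{\bf Sectional variation norm:}
A cadlag function $f$ of finite sectional variation can be written as
\begin{equation}\label{rep}
f(x)=\int I(u\leq x)\,d\mu_f(u),\qquad \vn{f}=|\mu_f|([0,\tau]),
\end{equation}
for a unique finite signed measure $\mu_f$ on $[0,\tau]$, where vectors are ordered coordinatewise \citep{GvdLW95,AD15}. The reader may take (\ref{rep}) as the definition of the norm. Since $I(u\leq x)I(u'\leq x)=I(u\vee u'\leq x)$, we have
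\begin{equation}\label{algebra}
\|f\|_\infty\leq\vn{f},\qquad \vn{f^2}\leq(\vn{f})^2 .
\end{equation}

{\bf Losses and canonical gradient:}
The nuisance parameters range over sets $\cQ$ and $\cG$, on which $Q_0$ and $G_0$ minimize the risks $P_0L_1(Q)$ and $P_0L_2(G)$. Put
\[
d_{01}(Q,Q_0)=P_0\{L_1(Q)-L_1(Q_0)\},\qquad d_{02}(G,G_0)=P_0\{L_2(G)-L_2(G_0)\}.
\]
Let $D_0=D^*(Q_0,G_0)$, so that $P_0D_0=0$, and let $\sigma_0^2=P_0D_0^2$. The exact second-order remainder is
\[
R_2(Q,G)=\Psi(Q)-\psi_0+P_0D^*(Q,G).
\]
The model assumptions of \citet{vdL17} give, for $Q\in\cQ$ and $G\in\cG$,
\begin{gather}
\vn{L_1(Q)}+\vn{L_2(G)}+\vn{D^*(Q,G)}\lesssim1,\tag{A1}\\
|R_2(Q,G)|+P_0\{D^*(Q,G)-D_0\}^2\lesssim d_{01}(Q,Q_0)+d_{02}(G,G_0).\tag{A2}
\end{gather}
That paper bounds $|R_2|$ by a quadratic form in the square roots of the componentwise excess risks. This implies the bound in (A2), because $2ab\leq a^2+b^2$.

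\subsection{HAL-MLEs and their bootstrap versions}\label{sec:hal}

The HAL-MLE $Q_n$ minimizes $P_nL_1(Q)$ over a set $\cQ_n\subset\cQ$. This set requires the measure of each component of $Q$ to be concentrated on a prescribed set, possibly to be nonnegative, and to have total variation at most a given bound. The bound is either the model bound, in which case $\cQ_n=\cQ$, or a data-dependent bound that lies between the true norm and the model bound with probability tending to one. We treat both cases together, using only that
\[
\cQ_n\text{ is convex},\qquad \Pr(Q_0\in\cQ_n)\to1 .
\]
The bootstrap version $Q_n^\#$ minimizes $P_n^\#L_1(Q)$ over those $Q\in\cQ_n$ whose measures are absolutely continuous with respect to those of $Q_n$. Hence
\begin{equation}\label{erm}
P_nL_1(Q_n)\leq P_nL_1(Q_0),\qquad P_n^\#L_1(Q_n^\#)\leq P_n^\#L_1(Q_n).
\end{equation}
Let $d_{n1}(Q,Q_n)=P_n\{L_1(Q)-L_1(Q_n)\}$, and define the Taylor remainder of the loss by
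\[
R_{L_1}(Q,Q')=L_1(Q)-L_1(Q')-\frac{d}{dt}L_1\bigl(Q'+t(Q-Q')\bigr)\Big|_{t=0+}.
\]
As in the original paper, this derivative is taken to exist and to commute with $P_0$. Define $G_n$, $G_n^\#$, $d_{n2}$ and $R_{L_2}$ in the same way. The original condition on the losses is
\begin{equation}\tag{A3}
\begin{aligned}
P_0\{L_1(Q_n)-L_1(Q_0)\}^2&\lesssim P_0R_{L_1}(Q_n,Q_0),\\
P_n\{L_1(Q_n^\#)-L_1(Q_n)\}^2&\lesssim P_nR_{L_1}(Q_n^\#,Q_n),
\end{aligned}
\end{equation}
together with the same two bounds for $L_2$.

\paragraph{Remark regarding lower bounds on the norm:}
\citet{vdL17} also allows a lower bound on the norm of a component. For nonnegative measures this constraint is linear, so convexity is retained. For a signed component with a positive lower bound, we require that neither the true value nor the HAL-MLE attain that bound. Short segments issuing from these two points towards another point of $\cQ_n$ then stay in $\cQ_n$, which is our only use of convexity. Appendix B of that paper has this proviso for the HAL-MLE, and the first-order inequality it gives at the true value is used there without comment. Section \ref{sec:counter} shows that the proviso cannot simply be dropped.

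\subsection{HAL-TMLE}

A one-step TMLE minimizes the empirical risk along a least favorable submodel $\{Q_\epsilon\}\subset\cQ$ that passes through the initial fit at $\epsilon=0$. An iterative TMLE repeats this step. Let $Q_n^*$ and $Q_n^{\#*}$ be the targeted versions of $Q_n$ and $Q_n^\#$, and put
\[
r_n=P_nD^*(Q_n^*,G_n),\qquad r_n^\#=P_n^\#D^*(Q_n^{\#*},G_n^\#).
\]
Targeting may increase the variation norm by a bounded factor. In that case $\cQ$ is understood to be large enough to contain the targeted fits, while $\cQ_n$ is unchanged. For the original sample we keep the assumption
\begin{equation}\tag{A4}
d_{01}(Q_n^*,Q_0)=O_P\bigl(d_{01}(Q_n,Q_0)\bigr).
\end{equation}

\subsection{Comparing true, empirical and bootstrap means}

\begin{lemma}\label{lem:basic}
Let $f_n$ be random functions, depending on the two samples in any way, with $\vn{f_n}\leq M$ for a constant $M>0$. Then for every fixed $\eta>0$,
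\[
|(P_n-P_0)f_n|+|(P_n^\#-P_n)f_n|\leq\eta\min(P_0f_n^2,\,P_nf_n^2)+O_P(\rho_n).
\]
\end{lemma}
The proof is in Appendix \ref{app}. By (A1), the lemma applies to any difference of two losses or of two gradients. We will twice use the following immediate consequence:
\begin{equation}\label{oneside}
P_n^\#f_n\leq0\quad\Longrightarrow\quad\max(P_0f_n,\,P_nf_n)\leq\eta\min(P_0f_n^2,\,P_nf_n^2)+O_P(\rho_n).
\end{equation}

\section{The nonparametric bootstrap for the HAL-TMLE}\label{sec:boot}

\subsection{The bootstrapped HAL-MLE}

\begin{theorem}\label{th:mle}
Assume (A1) and (A3). Then $d_{01}(Q_n,Q_0)$ and $d_{01}(Q_n^\#,Q_0)$ are $O_P(\rho_n)$, and
\[
0\leq P_nR_{L_1}(Q_n^\#,Q_n)\leq d_{n1}(Q_n^\#,Q_n)=O_P(\rho_n).
\]
The same statements hold for $G_n$ and $G_n^\#$.
\end{theorem}
{\bf Proof:}
Put $\ell=L_1(Q_n)-L_1(Q_0)$ and $\ell^\#=L_1(Q_n^\#)-L_1(Q_n)$. The derivative of a risk at its minimizer, in the direction of another point of the convex set $\cQ_n$, is nonnegative. Together with (A3) this gives
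\begin{equation}\label{bern}
P_0\ell^2\lesssim P_0R_{L_1}(Q_n,Q_0)\leq P_0\ell,\qquad
P_n(\ell^\#)^2\lesssim P_nR_{L_1}(Q_n^\#,Q_n)\leq P_n\ell^\#.
\end{equation}
By (\ref{erm}), $P_n\ell\leq0$ and $P_n^\#\ell^\#\leq0$. For $\eta$ small enough, Lemma \ref{lem:basic}, (\ref{oneside}) and (\ref{bern}) therefore yield
\[
P_0\ell\leq\tfrac12P_0\ell+O_P(\rho_n),\qquad
\max(P_0\ell^\#,P_n\ell^\#)\leq\tfrac12P_n\ell^\#+O_P(\rho_n).
\]
So $P_0\ell=d_{01}(Q_n,Q_0)$ and $P_n\ell^\#=d_{n1}(Q_n^\#,Q_n)$ are $O_P(\rho_n)$, and $P_0\ell^\#\leq O_P(\rho_n)$. Finally, $0\leq d_{01}(Q_n^\#,Q_0)=P_0\ell+P_0\ell^\#$. The proof for $G$ is identical. $\Box$

\subsection{The targeting step preserves the rate}

Any one of the following conditions on the bootstrap update will suffice.
\begin{itemize}
\item[(T1)] It is the one-step TMLE $Q^\#_{n,\epsilon_n^\#}$, with $\epsilon_n^\#=O_P(d_{n1}^{1/2}(Q_n^\#,Q_n))$, and the submodel satisfies $\|L_1(Q^\#_{n,\epsilon})-L_1(Q_n^\#)\|_\infty\lesssim|\epsilon|$ in a fixed neighborhood of zero.
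\item[(T2)] It does not increase $P_n^\#L_1$, as is the case for a TMLE with any number of steps, and $P_0\{L_1(Q)-L_1(Q_0)\}^2\lesssim d_{01}(Q,Q_0)$ at $Q=Q_n^{\#*}$.
\item[(T3)] It satisfies the analogue of (A4): $d_{01}(Q_n^{\#*},Q_0)=O_P(d_{01}(Q_n^\#,Q_0))$.
\end{itemize}
Condition (T1) is the original condition for the one-step TMLE, with the smoothness in $\epsilon$ that is presupposed in Appendices A and C of \citet{vdL17}. The other two concern a general TMLE and are discussed after Theorem \ref{th:main}.

\begin{lemma}\label{lem:target}
Assume (A1), (A3) and one of (T1)--(T3). Then $d_{01}(Q_n^{\#*},Q_0)=O_P(\rho_n)$. Under (T1) or (T2) we also have $d_{n1}(Q_n^{\#*},Q_n)\leq O_P(\rho_n)$.
\end{lemma}
{\bf Proof:}
Under (T3), apply Theorem \ref{th:mle}. Otherwise put $g=L_1(Q_n^{\#*})-L_1(Q_n)$. Neither refitting nor targeting increases the bootstrap risk, so $P_n^\#g\leq0$ and (\ref{oneside}) applies to $g$.

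Under (T1), $P_ng^2\lesssim P_n(\ell^\#)^2+|\epsilon_n^\#|^2=O_P(\rho_n)$, by (\ref{bern}) and Theorem \ref{th:mle}. Under (T2),
\[
P_0g^2\lesssim d_{01}(Q_n^{\#*},Q_0)+d_{01}(Q_n,Q_0)=P_0g+O_P(\rho_n),
\]
so (\ref{oneside}) with small $\eta$ gives $P_0g\leq\frac12P_0g+O_P(\rho_n)$, and hence $P_0g^2=O_P(\rho_n)$. In both cases (\ref{oneside}) now shows that $\max(P_0g,P_ng)\leq O_P(\rho_n)$. This proves the lemma, since $d_{01}(Q_n^{\#*},Q_0)=P_0g+P_0\ell$ and $d_{n1}(Q_n^{\#*},Q_n)=P_ng$. $\Box$

\subsection{The bootstrapped HAL-TMLE}

\begin{theorem}\label{th:main}\ \newline
{\bf Assumptions:} Assume (A1)--(A4) and one of (T1)--(T3). The variation bounds may be fixed or data dependent, as in Section \ref{sec:hal}.\newline
{\bf Conclusion:} The quantities $d_{n1}(Q_n^\#,Q_n)$, $d_{n2}(G_n^\#,G_n)$, $P_nR_{L_1}(Q_n^\#,Q_n)$ and $P_nR_{L_2}(G_n^\#,G_n)$ are $O_P(\rho_n)$, and
\begin{equation}\label{expansion}
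\Psi(Q_n^{\#*})-\Psi(Q_n^*)=(P_n^\#-P_n)D^*(Q_n,G_n)+r_n-r_n^\#+O_P(\rho_n).
\end{equation}
If $r_n$ and $r_n^\#$ are $o_P(n^{-1/2})$, then the conditional law of $n^{1/2}\{\Psi(Q_n^{\#*})-\Psi(Q_n^*)\}$ given the data converges weakly, in probability, to $N(0,\sigma_0^2)$. This is also the limit law of $n^{1/2}\{\Psi(Q_n^*)-\psi_0\}$.
\end{theorem}
{\bf Proof:}
The four rates are in Theorem \ref{th:mle}. Let $(Q,G)$ be any of the pairs $(Q_n,G_n)$, $(Q_n^*,G_n)$ and $(Q_n^{\#*},G_n^\#)$, and put $h=D^*(Q,G)-D_0$. By Theorem \ref{th:mle}, Lemma \ref{lem:target} and (A4), the right side of (A2) is $O_P(\rho_n)$. Hence so are $R_2(Q,G)$ and $P_0h^2$. By Lemma \ref{lem:basic}, the three means $P_0h$, $P_nh$ and $P_n^\#h$ agree up to $O_P(\rho_n)$.

Now $\Psi(Q)-\psi_0=R_2(Q,G)-P_0h$. Replacing $P_0h$ by $P_nh$ for the second pair, and by $P_n^\#h$ for the third, gives
\[
\Psi(Q_n^*)-\psi_0=P_nD_0-r_n+O_P(\rho_n),\qquad
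\Psi(Q_n^{\#*})-\psi_0=P_n^\#D_0-r_n^\#+O_P(\rho_n).
\]
For the first pair we get $(P_n^\#-P_n)D^*(Q_n,G_n)=(P_n^\#-P_n)D_0+O_P(\rho_n)$. Subtracting the two expansions proves (\ref{expansion}).

Given the data, $n^{1/2}(P_n^\#-P_n)D_0$ is a normalized sum of i.i.d.\ centered, uniformly bounded variables, whose variance tends to $\sigma_0^2$ almost surely. Its conditional law therefore tends to $N(0,\sigma_0^2)$ by Lindeberg's theorem. The remaining terms, multiplied by $n^{1/2}$, are $o_P(1)$. By Markov's inequality, the conditional probability that they exceed any fixed threshold in absolute value tends to zero in probability. The last assertion is the central limit theorem for $P_nD_0$. $\Box$

\paragraph{Remark regarding the original statement:}
Three assumptions of Theorem 4 in \citet{vdL17} were not used: the comparison between the norms of the original and bootstrapped HAL-MLEs, the assumed transfer of rates from $d_{n1},d_{n2}$ to $d_{01},d_{02}$, and the empirical continuity condition on $D^*$. We read its conditional convergence as convergence in probability, since its hypotheses on $r_n$ and on the selected bounds are of that kind. We have also made three corrections.
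\begin{enumerate}
\item The printed expansion is centered at $\Psi(Q_n)$. The original proof and the bootstrap statistic use $\Psi(Q_n^*)$, as we do.
\item The printed expansion omits $r_n-r_n^\#$, which is only assumed to be $o_P(n^{-1/2})$. The printed remainder follows from (\ref{expansion}) when this term is $O_P(n^{-1/2-\alpha(d)})$, for instance when the score equations are solved exactly.
\item For a general TMLE, the original theorem asks that targeting preserve the rate. It spells this out as three conditions: the norm grows by a bounded factor, and the change in $D^*$ tends to zero in $L^2(P_n)$ and in $L^2(P_0)$. These conditions contain no rate and do not by themselves imply the conclusion (Section \ref{sec:counter}). Condition (T3) states rate preservation directly. Condition (T2) lets us prove it from a variance bound that \citet{CvdL20} assume on all of $\cQ$.
\end{enumerate}

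\paragraph{Remark regarding the Taylor remainder at the targeted fit:}
The original conclusion lists $P_nR_{L_1}(Q_n^{\#*},Q_n)$, although its proof treats only $P_nR_{L_1}(Q_n^\#,Q_n)$. The targeted version follows as well. Suppose first that $Q_n^{\#*}\in\cQ_n$, which is automatic when $\cQ_n=\cQ$. Under (T1) or (T2), the derivative argument for (\ref{bern}) and Lemma \ref{lem:target} give
\[
P_nR_{L_1}(Q_n^{\#*},Q_n)\leq d_{n1}(Q_n^{\#*},Q_n)\leq O_P(\rho_n),
\]
and the left side is nonnegative for a convex loss. In general we use the property, taken for granted in the original paper, that $R_{L_1}$ behaves like a squared distance. Precisely, suppose that for $Q,Q'\in\cQ$,
\[
R_{L_1}(Q,Q')\geq0,\qquad\vn{R_{L_1}(Q,Q')}\lesssim1,\qquad
P_0R_{L_1}(Q,Q')\lesssim d_{01}(Q,Q_0)+d_{01}(Q',Q_0).
\]
Then, under any of (T1)--(T3), the function $f=R_{L_1}(Q_n^{\#*},Q_n)$ has $P_0f^2\lesssim P_0f=O_P(\rho_n)$. Lemma \ref{lem:basic} gives $P_nf=O_P(\rho_n)$.

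\section{Examples}\label{sec:ex}

\subsection{Losses for the average treatment effect and the squared density}

The two applications in \citet{vdL17} use three losses. The first is the Bernoulli log-likelihood for a regression $\bar Q$ with values in $[\delta,1-\delta]$. It is Lipschitz in $\bar Q$, and its excess risk is comparable to $P_0(\bar Q-\bar Q_0)^2$. The second is $\int\{I(W\leq x)-F(x)\}^2w(x)\,dx$ for a distribution function $F$, with integrable weight $w$. The third is $-2p(O)+\int p^2$ for a uniformly bounded density $p$.

The last two have excess risks $\int(F-F_0)^2w$ and $\int(p-p_0)^2$. By the Cauchy--Schwarz inequality and boundedness, the second moments of their loss differences are at most constant multiples of these. So in all three cases the variance bound in (T2) holds on the whole parameter space. For these losses, (T2) covers every TMLE that fits its fluctuations by minimizing $L_1$.

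\subsection{Two counterexamples}\label{sec:counter}

{\bf Consistency of the update is not enough:}
Let $O=(X,Y)\in\{0,1\}^2$, with $X$ and $Y$ independent fair coins under $P_0$. Let $Q$ be the pair of marginal distribution functions, each of norm one, which we identify with the means $(a,b)$. There is no $G$. Take $L_1(Q)=(X-a)^2+(Y-b)^2$ and $\Psi(Q)=a+b^2$. Then
\[
D^*(Q)=X-a+2b(Y-b),\qquad R_2(Q)=-(b-b_0)^2 .
\]
The estimator $Q_n=Q_n^*$ is the pair of sample means, and $Q_n^\#=(a^\#,b^\#)$ is the pair of bootstrap means. The original hypotheses on the model and on these estimators all hold. Put $\delta_n=n^{-1/8}$ and consider the update
\[
Q_n^{\#*}=\bigl(a^\#-2(b^\#+\delta_n)\delta_n,\ b^\#+\delta_n\bigr).
\]
It has $r_n^\#=0$, preserves the norm, and changes $D^*$ by $o_P(1)$ uniformly. Yet $\Psi(Q_n^{\#*})=\Psi(Q_n^\#)-n^{-1/4}$, so the bootstrap statistic diverges. A proof must therefore use more about the update than the score equation and the three printed conditions. This update increases the bootstrap risk, which (T2) excludes.

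{\bf An active lower bound on a signed component:}
Let $Y$ be a fair sign, let $Q$ range over constants with $1\leq|Q|\leq2$, and let $L_1(Q)=(Y-Q)^2$. Then (A1) and (A3) hold, and $Q_n$ and $Q_n^\#$ are the signs of $P_nY$ and $P_n^\#Y$. With probability bounded away from zero these signs differ and $d_{n1}(Q_n^\#,Q_n)=4|P_nY|\geq n^{-1/2}$.

\section{Discussion}\label{sec:disc}

The proof uses the bootstrap fit only through its membership in $\cQ_n$ and the inequality (\ref{erm}). The absolute continuity restriction may thus be kept for computational reasons or dropped. If the variance bound in (T2) holds on the whole parameter space, the argument of Lemma \ref{lem:target} applies to $Q_n^\#$ itself, and the expansion (\ref{expansion}) then needs neither convexity nor differentiability of the losses.

The constant in Lemma \ref{lem:signs} does not depend on the points or on $d$, so the dimension affects Lemma \ref{lem:basic} only through the number of block types. We do not claim that the resulting power of $\log n$ is optimal. Like the original theorem, ours does not assert that the bootstrap is more accurate than the normal approximation.

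\begin{thebibliography}{99}

\bibitem[Aistleitner and Dick(2015)]{AD15}
C.~Aistleitner and J.~Dick. Functions of bounded variation, signed measures, and a general Koksma--Hlawka inequality. {\em Acta Arith.}, 167:143--171, 2015.

\bibitem[Bansal and Jiang(2024)]{BJ24}
N.~Bansal and H.~Jiang. Quasi-Monte Carlo beyond Hardy--Krause. arXiv:2408.06475, 2024.

\bibitem[Beck(1981)]{Beck81}
J.~Beck. Roth's estimate of the discrepancy of integer sequences is nearly sharp. {\em Combinatorica}, 1:319--325, 1981.

\bibitem[Benkeser and van der Laan(2016)]{BvdL16}
D.~Benkeser and M.~J. van der Laan. The highly adaptive lasso estimator. In {\em IEEE International Conference on Data Science and Advanced Analytics}, 689--696, 2016.

\bibitem[Bentley(1979)]{Bentley79}
J.~L. Bentley. Decomposable searching problems. {\em Inform. Process. Lett.}, 8:244--251, 1979.

\bibitem[Bibaut and van der Laan(2019)]{BvdL19}
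A.~F. Bibaut and M.~J. van der Laan. Fast rates for empirical risk minimization over c\`adl\`ag functions with bounded sectional variation norm. arXiv:1907.09244, 2019.

\bibitem[Bousquet et~al.(2002)]{BKP02}
O.~Bousquet, V.~Koltchinskii and D.~Panchenko. Some local measures of complexity of convex hulls and generalization bounds. In {\em Conference on Computational Learning Theory}, 2002. arXiv:math/0405340.

\bibitem[Cai and van der Laan(2020)]{CvdL20}
W.~Cai and M.~J. van der Laan. Nonparametric bootstrap inference for the targeted highly adaptive LASSO estimator. arXiv:1905.10299, version of February 2020.

\bibitem[Chang(2002)]{Chang02}
M.-C. Chang. A polynomial bound in Freiman's theorem. {\em Duke Math. J.}, 113:399--419, 2002.

\bibitem[Fang et~al.(2021)]{FGS21}
B.~Fang, A.~Guntuboyina and B.~Sen. Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy--Krause variation. {\em Ann. Statist.}, 49:769--792, 2021.

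\bibitem[Gill et~al.(1995)]{GvdLW95}
R.~D. Gill, M.~J. van der Laan and J.~A. Wellner. Inefficient estimators of the bivariate survival function for three models. {\em Ann. Inst. H. Poincar\'e Probab. Statist.}, 31:545--597, 1995.

\bibitem[Impagliazzo et~al.(2014)]{IMR14}
R.~Impagliazzo, C.~Moore and A.~Russell. An entropic proof of Chang's inequality. {\em SIAM J. Discrete Math.}, 28:173--176, 2014.

\bibitem[Koltchinskii(2006)]{Kol06}
V.~Koltchinskii. Local Rademacher complexities and oracle inequalities in risk minimization. {\em Ann. Statist.}, 34:2593--2656, 2006.

\bibitem[Liang et~al.(2015)]{LRS15}
T.~Liang, A.~Rakhlin and K.~Sridharan. Learning with square loss: localization through offset Rademacher complexity. In {\em Conference on Learning Theory}, 2015. arXiv:1502.06134.

\bibitem[Lin and Han(2026)]{LH26}
Z.~Lin and F.~Han. Bootstrap consistency for general double/debiased machine learning estimators. arXiv:2604.17239, 2026.

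\bibitem[Matou\v{s}ek and Spencer(1996)]{MS96}
J.~Matou\v{s}ek and J.~Spencer. Discrepancy in arithmetic progressions. {\em J. Amer. Math. Soc.}, 9:195--204, 1996.

\bibitem[Spencer(1985)]{Spencer85}
J.~Spencer. Six standard deviations suffice. {\em Trans. Amer. Math. Soc.}, 289:679--706, 1985.

\bibitem[Talagrand(1996)]{Tal96}
M.~Talagrand. How much are increasing sets positively correlated? {\em Combinatorica}, 16:243--258, 1996.

\bibitem[Tang and Westling(2024)]{TW24}
Z.~Tang and T.~Westling. Consistency of the bootstrap for asymptotically linear estimators based on machine learning. arXiv:2404.03064, 2024.

\bibitem[van der Laan(2017)]{vdL17}
M.~J. van der Laan. Finite sample inference for targeted learning. arXiv:1708.09502, 2017.

\bibitem[van der Laan and Rubin(2006)]{vdLR06}
M.~J. van der Laan and D.~Rubin. Targeted maximum likelihood learning. {\em Int. J. Biostat.}, 2(1), Article 11, 2006.

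\bibitem[van der Vaart and Wellner(2011)]{vdVW11}
A.~W. van der Vaart and J.~A. Wellner. A local maximal inequality under uniform entropy. {\em Electron. J. Stat.}, 5:192--203, 2011.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proof of the basic inequality}\label{app}

Fix points $x_1,\ldots,x_n\in[0,\tau]$, not necessarily distinct, and put $K=(1+\log_2n)^{d-1}$.

\begin{lemma}\label{lem:blocks}
There is a family $\cB$ of subsets of $\{1,\ldots,n\}$, with sizes that are powers of two, such that:
\begin{itemize}
\item[(a)] at most $Kn/2^j$ members have size $2^j$;
\item[(b)] each set $\{i:x_i\geq u\}$ is a disjoint union of members, at most $K$ of each size.
\end{itemize}
\end{lemma}
{\bf Proof:}
List the indices in decreasing order of the first coordinate, breaking ties arbitrarily. For each $j$, cut the list into consecutive blocks of size $2^j$, discarding an incomplete last block. By the binary expansion of its length, any initial segment of the list is a disjoint union of blocks, at most one of each size. Repeat the construction within every block using the second coordinate, then within the new blocks using the third, and so on. Let $\cB$ consist of the blocks obtained at stage $d$.

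Give such a block the type $(j_1,\ldots,j_d)$ if its ancestor at stage $k$ has size $2^{j_k}$, so that its own size is $2^{j_d}$. By induction on the stage, blocks of the same type are disjoint, and $\{i:x_i\geq u\}$ is a disjoint union of blocks, at most one of each type. There are at most $K$ types with a given $j_d$. $\Box$

\begin{lemma}\label{lem:signs}
Let $\xi_1,\ldots,\xi_n$ be independent fair signs. For all $M,\eta>0$,
\[
E\sup_{\vn{f}\leq M}\ \sum_{i=1}^n\{\xi_if(x_i)-\eta f(x_i)^2\}\leq16\,(2M+35/\eta)\,Kn^{1/3}.
\]
\end{lemma}
{\bf Proof:}
For $j\geq0$ put
\[
t_j=2^jn^{-2/3},\qquad\lambda_j=n^{1/3}\min(t_j,1/t_j)^{1/5},\qquad\Lambda=\sum_j\lambda_j .
\]
Summing two geometric series gives $\Lambda\leq16n^{1/3}$. For $B\in\cB$ of size $2^j$, let $S_B=\sum_{i\in B}\xi_i$, and let $T_B$ be $S_B/\lambda_j$ rounded towards zero to an integer. Put $T=(T_B:B\in\cB)$ and $m=E(\xi\mid T)\in\mathbb{R}^n$.

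{\em The residual has small orthant sums.} The value of $T_B$ confines $S_B$ to an interval of length at most $2\lambda_j$, so $|\sum_{i\in B}(\xi_i-m_i)|\leq2\lambda_j$. By Lemma \ref{lem:blocks}(b), $|\sum_{i:x_i\geq u}(\xi_i-m_i)|\leq2K\Lambda$ for every $u$. Integrate this sum against $\mu_f$ using (\ref{rep}), and note that $m_iy-\eta y^2\leq m_i^2/(4\eta)$ for all real $y$. For every $f$ with $\vn{f}\leq M$ we obtain
\begin{equation}\label{split}
\sum_i\{\xi_if(x_i)-\eta f(x_i)^2\}\leq2MK\Lambda+\frac{|m|^2}{4\eta},
\end{equation}
where $|m|$ is the Euclidean norm.

{\em The conditional mean is short.} Let $A$ be a nonempty level set of $T$, and let $a$ be the value of $m$ on $A$. By Jensen's inequality and $\cosh y\leq e^{y^2/2}$,
\[
e^{|a|^2}\leq E\bigl(e^{\langle a,\xi\rangle}\mid A\bigr)\leq e^{|a|^2/2}/\Pr(A).
\]
Thus $|a|^2\leq2\log\{1/\Pr(A)\}$. Averaging over $A$ and using subadditivity of the Shannon entropy $H$ gives
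\begin{equation}\label{level}
E|m|^2\leq2H(T)\leq2\sum_{B\in\cB}H(T_B).
\end{equation}

{\em The entropy is small.} Let $B$ have size $2^j$, and put $v_j=2^j/\lambda_j^2$ and $p_k=\Pr(T_B=k)$. For $k\neq0$, Hoeffding's inequality gives $p_k\leq e^{-k^2/(2v_j)}$. Since $p\log(1/p)\leq\sqrt p$ and $p_0\log(1/p_0)\leq1-p_0\leq\sum_{k\neq0}\sqrt{p_k}$,
\[
H(T_B)\leq2\sum_{k\neq0}\sqrt{p_k}\leq4\sum_{k\geq1}e^{-k^2/(4v_j)}\leq70\min(v_j^{1/2},v_j^2).
\]
The last step compares the sum with an integral for the first bound, and uses $e^{-y}\leq y^{-2}$ for the second. If $t_j\leq1$, then $v_j=t_j^{3/5}$ and $(n/2^j)v_j^2=\lambda_j$. If $t_j>1$, then $v_j=t_j^{7/5}$ and $(n/2^j)v_j^{1/2}=n^{1/3}t_j^{-3/10}\leq\lambda_j$. Hence Lemma \ref{lem:blocks}(a) gives $\sum_BH(T_B)\leq70K\Lambda$. Combining this with (\ref{split}) and (\ref{level}) proves the lemma. $\Box$

\medskip\noindent
{\bf Proof of Lemma \ref{lem:basic}:}
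Let $P$ be any distribution on $[0,\tau]$, and let $\hat P$ be the empirical measure of an i.i.d.\ sample $X_1,\ldots,X_n$ from $P$. For $M,\eta>0$ define
\[
\Delta=\sup_{\vn{f}\leq M}\bigl\{|(\hat P-P)f|-\eta(\hat P+P)f^2\bigr\}\geq0 .
\]
This supremum is measurable. Indeed, rounding $u$ down to a dyadic grid in (\ref{rep}) shows that each $f$ in the ball is a bounded pointwise limit of members with finitely many dyadic knots and rational coefficients. The absolute value may be dropped, because the ball is symmetric.

Let $\hat P'$ be the empirical measure of an independent sample $X_1',\ldots,X_n'$. By Jensen's inequality, replacing $P$ by $\hat P'$ can only increase $E\Delta$. Exchanging $X_i$ and $X_i'$ whenever $\xi_i=-1$ changes neither the joint law nor the quadratic term. Splitting the supremum into two parts then gives
\[
E\Delta\leq\frac2n\,E\sup_{\vn{f}\leq M}\sum_i\{\xi_if(X_i)-\eta f(X_i)^2\}\lesssim\rho_n ,
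\]
by Lemma \ref{lem:signs}, uniformly in $P$. Apply this to $(\hat P,P)=(P_n,P_0)$ and, conditionally on the data, to $(\hat P,P)=(P_n^\#,P_n)$. By Markov's inequality, for both pairs and every fixed $\eta>0$,
\begin{equation}\label{offset}
|(\hat P-P)f_n|\leq\eta(\hat P+P)f_n^2+O_P(\rho_n).
\end{equation}

By (\ref{algebra}), we may also apply (\ref{offset}) to $f_n^2$, and $f_n^4\leq M^2f_n^2$. With $\eta=1/(2M^2)$ this gives $|(\hat P-P)f_n^2|\leq\frac12(\hat P+P)f_n^2+O_P(\rho_n)$. So each of $\hat Pf_n^2$ and $Pf_n^2$ is at most three times the other, up to $O_P(\rho_n)$. Consequently
\[
(P_0+2P_n+P_n^\#)f_n^2\leq18\min(P_0f_n^2,P_nf_n^2)+O_P(\rho_n).
\]
Adding (\ref{offset}) for the two pairs, with $\eta/18$ in place of $\eta$, completes the proof. $\Box$

\end{document}
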